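# Data Shifts Teach SGD to Learn: Parities, Juntas and DNF from a Target-Independent Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen training distribution can make a hard learning problem easy. The distribution should not depend on the unknown target, since otherwise it can reveal the answer. Medvedev et al. (2026) showed that such target-independent shifts make noisy parities and juntas tractable. They asked whether standard SGD on a typical network can exploit these shifts, as their proofs require layerwise training with a special regularizer or loss. We give a positive answer for fully connected sigmoid networks with skip connections, Gaussian weights and one constant initial bias. Replacing an arbitrarily small inverse-polynomial fraction of the uniform distribution by fixed planted inputs makes a single plain SGD step simulate any efficient learner whose non-adaptive queries are uniform and pairwise independent. The network then learns noisy parities, logarithmic juntas and logarithmic-depth decision trees exactly. Under the uniform test distribution it also learns DNF formulas and every efficiently learnable class of polynomial-size circuits. The proof rests on a cancellation effect that lets the hidden layers detect the product of two labels.

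## 1 Introduction

Gradient descent on a randomly initialized network struggles to learn parities from uniform inputs, but a shift in the training distribution can change this. Yin, Banerjee and Singh [1] analyze one gradient step under the distribution of Daniely and Malach [2], in which an input is uniform with probability $\rho$ and planted otherwise. One feature of their analysis is our starting point: the planted component creates correlations that decide how the first step wires the network. Another resembles the label products in our proof: sign flips reach the gradient through products, so two flips cancel.

Their planted component is built from the target and exposes its support. Medvedev et al. [3] introduced *distribution-shift PAC* (DS-PAC) learning, in which the training distribution may depend on the class but not on the target. They show that noisy parities and juntas are tractable in this model. They identify as their ultimate question whether such classes can be learned with standard SGD on a typical network, and support this with experiments and with proofs for stylized training procedures.

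**Motivations.** We study the following question:

> Can a shift that knows nothing about the target make plain SGD, from a random initialization, learn hard classes?

It splits into three more specific ones.

1. Can layerwise training, special losses and engineered weights all be avoided?
2. How large must the shift be?
3. Does the effect extend beyond parities and juntas?

Section 4 answers all three.

**Choice of the network.** We use dense sigmoid layers with skip connections from the input and to the output, the connection pattern of Graves [4]. All weights are independent centered Gaussians, and all biases start at one negative value. The network therefore holds no information about the class or about any algorithm.

**Contributions.**

1. Theorem 4.1 shows that the planted component can encode a *learning algorithm*. One SGD step on all parameters runs this algorithm on the labels of the unknown target. The shift can have any inverse-polynomial size.
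2. Corollary 4.2 gives exact learning of noisy parities, juntas and shallow decision trees. One training distribution serves every target and every test distribution.
3. Corollary 4.3 covers DNF formulas and all efficiently learnable classes under the uniform test distribution. To our knowledge, this is the first guarantee for learning general DNF by SGD from Gaussian weights on a target-independent distribution.

## 2 Related works

**Helpful training distributions.** Curricula and biased inputs help layerwise training learn parities [5, 6]. The closest work is [3]. It learns parities of a known degree by layerwise SGD with $\ell_1$ regularization, and juntas by layerwise training with a covariance loss on a randomly chosen distribution. It also learns all circuits from a target-*dependent* distribution, using a specially built network. Daniely [7] learns deep hierarchical models by layerwise training, given labels for the intermediate concepts.

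**Universality of gradient descent.** SGD can emulate every efficient learner when the network and its initialization are engineered for that learner [8, 9]. With symmetric random initialization there are strong limitations [10]. Theorem 4.1 moves the engineering into a small set of training inputs.

**Tools.** Large negative biases are known to give sparse activations [11]. The groups of neurons in our proof resemble cell assemblies [12, 13]. The query algorithms behind our corollaries are those of Goldreich and Levin [14] and Jackson [15], and Feldman [16] showed that DNF can be learned non-adaptively. We claim no novelty for these algorithms.

## 3 Problem setup

**Notation.** Inputs lie in $\{\pm1\}^d$, with $d$ even. The correlation of $x$ and $y$ is $x\cdot y/d$. We write $\mathcal U$ for the uniform distribution, $\sigma(z)=1/(1+e^{-z})$, and $\phi,\bar\Phi$ for the standard normal density and upper tail.

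### 3.1 The learning problem

A class $\mathcal F$ of functions $\{\pm1\}^d\to\{\pm1\}$ is given. A training distribution $\mathcal D$ is fixed first, and then an arbitrary target $f\in\mathcal F$ is chosen. Each training example is $x\sim\mathcal D$ with label $f(x)$, flipped independently with probability $\xi<1/2$.

A *pairwise independent learner of size $Q$* is a random tuple $\mathcal A=(p_1,\dots,p_q,C)$, drawn without seeing the target, such that:

- $q\le Q$, and the queries $p_i$ are uniform and pairwise independent;
- $C$ is a Boolean circuit with at most $Q$ gates of fan-in at most two.

Its prediction on target $f$ is $\mathcal A^f(x)=C(x;f(p_1),\dots,f(p_q))$.

Let $G(f)$ be the set of $x$ satisfying
$$\Pr[\mathcal A^{f}(x)=f(x)]\ge\tfrac23,\qquad \Pr[\mathcal A^{-f}(x)=-f(x)]\ge\tfrac23,\qquad \Pr_{z\sim\mathcal U}[f(z)=f(x)]\ge\tfrac1Q .$$

### 3.2 Network and training

The network has $L$ layers of width $n$. With $h_0=0$,
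$$z_\ell=U_\ell x+W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad F(x)=\sum_{\ell=1}^L a_\ell\cdot h_\ell .$$
Entries of $W_\ell$ and $a_\ell$ are $N(0,1/n)$, entries of $U_\ell$ are $N(0,S^2/d)$, and all are independent. Every bias equals $-SB$.

Training is minibatch SGD on the hinge loss, with batch size $N$ and one step size $\eta$ for all parameters. We write $F^+$ for the network after the first step.

## 4 Theoretical results

### 4.1 One step simulates a learner

**Theorem 4.1.** *Let $d$ be sufficiently large and let $Q$ be an integer with $d\le Q\le2^{d^{1/4}}$. There are $n,L,N,\eta_0\le\mathrm{poly}(Q)$ and $S,B\le\mathrm{polylog}(Q)$, depending only on $Q$, with the following property.*

*For every pairwise independent learner $\mathcal A$ of size $Q$ and every class with $|\mathcal F|\le2^Q$, there is a distribution*
$$\mathcal D=\rho\,\mathcal U+(1-\rho)\mu,\qquad\rho\ge1-1/Q,$$
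*such that for every $f\in\mathcal F$ and every $\xi$ with $1-2\xi\ge1/Q$, one step of size $\eta=\eta_0/(1-2\xi)$ gives, with probability at least $1-1/Q$,*
$$f(x)F^+(x)>1\quad\text{for all }x\in G(f).$$

*Proof sketch.* Each planted input, called a *cell*, holds a sparse set of neurons near their threshold. After the step, activity on a cell's neurons in one layer pushes its neurons in the next layer. Correlated cells share neurons and so pass activity to each other, while the probability of a cell sets its threshold. This implements AND and OR gates whose behavior does not depend on their labels.

The main difficulty is to read labels. Negating both $f$ and the output weights leaves the hidden layers unchanged, so these layers can detect only products of labels. We place *probe* cells between each pair of queries. On a neuron shared by a query and a probe, the two pushes add if their signs agree and oppose each other otherwise. We arrange for probes of both signs to exist, whatever the target is. All these probes fire exactly when the two queries have different labels.

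The gates then run $\mathcal A$ on the label products and select the queries whose label equals its prediction. Each selected query activates those of its many *voter* cells that share its label. The voters determine the sign of the output. Appendix A gives the full proof. ∎

This answers Questions 1 and 2.

### 4.2 Applying the simulation to hard classes

In the next two statements, $Q$ must lie in the range of Theorem 4.1, and any noise rate with $1-2\xi\ge1/Q$ is allowed.

**Corollary 4.2 (Exact learning).** *Let $\mathcal F$ contain all parities, all $k$-juntas and all decision trees of depth $k$. For $Q=\mathrm{poly}(d,2^k,1/\delta)$ there is one training distribution under which, for each $f\in\mathcal F$, with probability at least $1-\delta$, $f(x)F^+(x)>1$ on the whole cube.*

Without noise, the hinge gradient then vanishes on every example. SGD can continue for any number of steps without changing the network.

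**Corollary 4.3 (Uniform test distribution).** *Let $\mathcal F$ be either*

1. *the class of DNF formulas with $\mathrm{poly}(d)$ terms, or*
2. *a class of polynomial-size circuits that is learnable in polynomial time from noiseless uniform examples.*

*For $Q=\mathrm{poly}(d,1/\epsilon)$ there is one training distribution under which, for each $f\in\mathcal F$, with probability at least $1-\epsilon$, the error of $\operatorname{sign}F^+$ under $\mathcal U$ is at most $\epsilon$.*

Both are proved in Appendix B, and they answer Question 3.

**Why a small shift suffices.** At $\rho=1$, no polynomial-time algorithm is known for noisy parities, logarithmic juntas or DNF. A planted input of inverse-polynomial mass appears many times in a polynomial batch, so it acts as a membership query. The theorem shows that plain SGD can also carry out the computation on the answers.

## 5 Conclusion

A small target-independent shift lets a randomly initialized network learn classes that are believed to be hard from uniform examples. The shift supplies an algorithm, and the labels supply the target.

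**Limitations.** The polynomial has a very large degree, so we report no experiments. The proof uses skip connections, a negative initial bias, polylogarithmically enlarged input weights, and a large step and batch. With noise or approximate learning, our guarantee is for the first iterate only. The distribution depends on the requested accuracy, although in Corollary 4.2 a majority of independent runs reduces the error further without changing it. Networks without skip connections, and learners whose queries lie close together, remain open.

## References

[1] L. Yin, D. Banerjee, G. Singh. Data shifts hurt CoT: a theoretical study. arXiv:2506.10647, 2025.

[2] A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS 2020.

[3] M. Medvedev, I. Attias, E. Cornacchia, T. Misiakiewicz, G. Vardi, N. Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.

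[4] A. Graves. Generating sequences with recurrent neural networks. arXiv:1308.0850, 2013.

[5] E. Cornacchia, E. Mossel. A mathematical model for curriculum learning for parities. ICML 2023.

[6] E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS 2023.

[7] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[8] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS 2020.

[9] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS 2021.

[10] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022.

[11] H. Yang et al. Neural networks with sparse activation induced by large bias: tighter analysis with bias-generalized NTK. arXiv:2301.00327, 2023.

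[12] L. Valiant. *Circuits of the Mind*. Oxford University Press, 1994.

[13] C. Papadimitriou, S. Vempala, D. Mitropolsky, M. Collins, W. Maass. Brain computation by assemblies of neurons. PNAS, 2020.

[14] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[15] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. JCSS, 1997.

[16] V. Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions. JMLR, 2007.

[17] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

# Technical Appendices

## A Proof of Theorem 4.1

Every $o(1)$ is uniform as $d\to\infty$. Let $T=Q^{C_0}$, where $C_0\ge30$ is an absolute integer fixed below. Set
$$H=T^{100000},\quad B=\sqrt{\ln H},\quad S=B^4,\quad n=H^{0.9},\quad L=12T,\quad N=H,\quad\eta_0=4S\sqrt n\,T^{10}.$$
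Note that $B^2=O(d^{1/4})$. Define
$$\psi(\gamma)=\phi(B)\,\bar\Phi\Big(B\sqrt{\tfrac{1-\gamma}{1+\gamma}}\Big)=H^{-1/(1+\gamma)+o(1)},$$
and let $\gamma_0\in(0.111,0.112)$ solve $n\psi(\gamma_0)=T^2$.

Replace $\mathcal A$ by the majority of $O(\log Q)$ independent runs, and append $3Q$ independent uniform queries. The learner now has size at most $Q^2$. For $x\in G(f)$, it is correct on both $f$ and $-f$ except with probability $Q^{-10}$.

### A.1 The planted inputs

The support of $\mu$ consists of $T$ independent *copies* of the following random construction. None of it uses $f$.

Let $I$ be the first $\lfloor d/10\rfloor$ coordinates. For a point $p$, let $\tilde p$ equal $p$ on $I$ and $p/3$ elsewhere. Let $p^\circ$ equal $0$ on $I$ and $10p/9$ elsewhere. A point *with mean $v$* has independent $\pm1$ coordinates with mean vector $v$.

1. **Queries.** Draw $(p_1,\dots,p_q,C)$. Give each query a *driver*, obtained by negating its coordinates in $I$.
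2. **Sensors and ballast.** Draw $d^6$ uniform *sensors* and one uniform *ballast* point.
3. **Probes.** For each pair $i<l$, draw $Q^{C_1+2}$ probes independently, where $C_1$ is an absolute constant fixed below. For each probe, draw a uniform $c$ and then a point $r$ with mean $\frac12(\tilde p_i+\tilde p_l)+\gamma_0c^\circ$. With probability $1/2$ the probe $r$ is *direct*, and $c$ is kept as its driver. Otherwise it is *inverted*, $c$ is discarded, and $r$ receives a uniform level $\nu\in[d]$.
4. **Gates and relays.** Draw a uniform point for every gate of the monotone circuit described below. For each wire from a cell $y$ to a gate $v$, draw a *relay* with mean $y/7+v/5$.
5. **Voters.** The circuit has distinct output AND gates $c_1,\dots,c_q$, called *controls*. For each $i$, draw $J=T^8$ *voters* with mean $\frac12\tilde p_i+\gamma_0c_i^\circ$.

**Values.** Fix $f$ and a test input $x$. The integer $1+y\cdot x$ is always odd.

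- A sensor $y$ has value $0$ if $|1+y\cdot x|=1$, and value $1$ otherwise.
- A direct probe $r$ is always *valid*, with sign $e(r)=f(r)$.
- An inverted probe is valid if $1+r\cdot x=-\nu$, and has sign $e(r)=-f(r)$.
- A valid probe of the pair $(i,l)$ has value $1$ if $e(r)\in\{f(p_i),f(p_l)\}$, and value $0$ otherwise. Invalid probes may have either value.

**The circuit.** It has AND gates of fan-in two and OR gates of fan-in one or two. Its inputs are the sensors and probes. Each input feeds only its own one-input OR gate.

The circuit first recovers $x$. Let $V$ be a sum of $d$ uniform signs, and put $\pi=\Pr[V\in\{0,-2\}]$ and $\beta=2\Pr[V=-2]/d\ge1/(d^2+d)$. For a uniform sensor $y$ and $s=\pm1$, symmetry among the coordinates gives
$$\Pr[y_k=s\text{ and }y\text{ has value }1]=(1-\pi+sx_k\beta)/2 .$$
The circuit declares $x_k=s$ when more than $d^6(1-\pi)/2$ of the sensors with $y_k=s$ have value $1$. Thresholds have quadratic-size monotone circuits. By Hoeffding's inequality, all $2d$ literals are correct except with probability $e^{-\Omega(d^2)}$.

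From these literals and De Morgan's laws, the circuit computes whether each probe is invalid. It then computes
$$\mathrm{neq}_{il}=\bigwedge_{r\text{ of pair }(i,l)}(r\vee[r\text{ invalid}]),\qquad \mathrm{eq}_{il}=\bigvee_{k\ne i,l}(\mathrm{neq}_{ik}\wedge\mathrm{neq}_{lk}),$$
$$c_i=\Big(\bigvee_{l\ne i}\mathrm{neq}_{il}\Big)\wedge\Big[C\big(x;(f(p_i)f(p_l))_{l\le q}\big)=1\Big].$$
In the last line, $\mathrm{eq}_{il}$ and $\mathrm{neq}_{il}$ serve as the two literals of $f(p_i)f(p_l)$. Fix $C_0$ so that each copy has at most $T$ cells other than voters. The total number of cells is then $m\le T^{10}$.

**Adjacency.** The following pairs are adjacent. The graph has no triangles.

| Pair | Nominal correlation |
|---|---|
| arc from a driver to its query | $4/5$ |
| arc from a driver to its direct probe, or from a control to its voter | $\gamma_0$ |
| arc from the source of a wire to its relay | $1/7$ |
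| arc from a relay to the gate it feeds | $1/5$ |
| edge between a query and one of its probes or voters | $1/5$ |

**Gains.** Each cell has a gain $g_y$, and we put $\Lambda_y=\ln(g_yH^{0.4})$. The *signal* of an arc from $y$ with nominal correlation $\gamma$ is $w=n\psi(\gamma)\Lambda_y/S$. In the table, $w$ is the signal of an arc entering the cell.

| Cell | Gain |
|---|---|
| driver | $T^3$ |
| relay | $T^{-2}$ |
| sensor | $0.45$ |
| inverted probe | $0.45/\nu$ |
| query | $2.3/w$ |
| AND gate, direct probe, voter | $0.45/w$ |
| OR gate | $0.9/w$ |

All voters have the same gain $g_*$, and the ballast has gain $g_*J/Q^4$.

Every arc starts at a cell with $0.33B^2\le\Lambda_y\le0.41B^2$. The signals entering queries, gates and relays are $H^{31/90+o(1)}$, $H^{1/15+o(1)}$ and $H^{1/40+o(1)}$. Direct probes and voters have gains in $[T^{-2},T^{-1}]$. Every gain is at least $H^{-0.35}$, and the gains sum to at most $T^9$.

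The distribution $\mathcal D$ plants mass $g_yT^{-10}$ on each cell $y$ and spreads the rest uniformly. Hence $\rho\ge1-1/T$.

### A.2 Fixing the construction

Call a cell *far* from $x$ if their correlation is at most $d^{-1/4}$ in absolute value. Call $i$ *selected* if both labels occur among the queries of its copy and $f(p_i)=f(x)$.

A copy is *sound* if all its cells are far from $x$ and, for every assignment to the invalid probes, $c_i=1$ exactly for the selected $i$. Let $\lambda$ be the fraction of voters with label $f(x)$ among those of the first selected index, with $\lambda=0$ if none is selected.

**Lemma A.1.** *Some outcome of the construction has the following properties, for all $f\in\mathcal F$ and $x\in G(f)$.*

1. *Adjacent cells have correlation within $O(d^{-1/3})$ of nominal. All other pairs have correlation at most $0.1+o(1)$.*
2. *All but an $O(Q^{-10})$ fraction of the copies are sound.*
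3. *If both labels have uniform mass at least $1/Q$, the average of $\lambda$ over the copies is at least $1/(20Q^2)$. Otherwise, at least a $1-2/Q$ fraction of the ballast cells have label $f(x)$.*

*Proof.* Apply Hoeffding's inequality to inner products on $I$ and on its complement, in the order in which the points are drawn. Two queries need only pairwise independence. Except with probability $e^{-\Omega(d^{1/3})}$, every correlation is within $O(d^{-1/3})$ of the value found by expanding the means and treating distinct uniform points as orthogonal. This gives the nominal values.

Among non-adjacent pairs, two probes of the same pair give $0.1$, and so does a query's driver with one of that query's probes or voters. All other pairs give at most $0.07$. This proves (1). The same argument shows that, with the same failure probability, every cell is far from a fixed $x$.

Fix $f$ and $x\in G(f)$. Except with probability $Q^{-10}$, all queries of a copy satisfy $|\tilde p_i\cdot x|\le5\sqrt{d\ln Q}$. Condition on such queries.

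Averaged over $c$, a probe has mean $\frac12(\tilde p_i+\tilde p_l)$. So each coordinate outside $I$ can be generated as a fresh uniform sign with probability $2/3$. With probability at least $1/2$, there are at least $d/4$ fresh coordinates and the others contribute at most $6\sqrt{d\ln Q}$ to $r\cdot x$. The standard lower bound on binomial tails now gives $\Pr[1+r\cdot x<0]\ge Q^{-C_1}$ for an absolute $C_1$.

Type and level are independent of $r$. Given $r$ with $1+r\cdot x<0$, the probe is therefore valid with either prescribed sign with probability at least $1/(2d)$, *whatever $f(r)$ is*. Except with probability $e^{-\Omega(Q)}$, every pair has valid probes of both signs.

In that case $\mathrm{neq}_{il}=[f(p_i)\ne f(p_l)]$. If the queries carry one label, all controls are $0$. Otherwise $\mathrm{eq}_{il}$ is also correct. The vector $(f(p_i)f(p_l))_l$ lists the labels of the target $f(p_i)f\in\{f,-f\}$, so a correct learner returns $f(p_i)f(x)$. Hence a copy is sound with probability $1-O(Q^{-10})$.

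For (3), averaging over the control shows that a voter is obtained from its query by a positive semidefinite noise operator $P$. Let $A_s$ be the set of $p$ with $f(p)=s$ whose voter has label $s$ with probability below $1/(10q)$. Then
$$\mathcal U(A_s)^2\le\langle1_{A_s},P1_{A_s}\rangle\le\mathcal U(A_s)/(10q).$$
So with probability at least $0.8$, no query lies in $A_1\cup A_{-1}$.

If both labels have mass at least $1/Q$, both occur among the queries with probability at least $0.9$. This gives $\mathbb E\lambda\ge0.07/Q^2$. Otherwise, the definition of $G(f)$ shows that the label $f(x)$ has mass above $1-1/Q$.

An average of $[0,1]$-valued variables over the $T$ copies deviates from its mean by $Q^{-10}$ with probability at most $2e^{-2Q^{10}}$. A union bound over the at most $2^{Q+d}$ pairs $(f,x)$ completes the proof. ∎

Fix this outcome, and then fix $f\in\mathcal F$.

### A.3 Typical initializations and batches

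For a neuron $j$, write
$$u_j(x)=U_j\cdot x/S,\qquad\zeta_j(x)=S(u_j(x)-B),\qquad\alpha_j=\sqrt n\,a_j .$$
The $u_j(x)$ are standard Gaussians whose correlations equal those of the inputs. The $\alpha_j$ are independent standard Gaussians. A point $y$ *touches* $j$ if $\zeta_j(y)\ge-2B^2$.

For an arc $y\to v$, a layer and a sign $s$, define
$$\mathrm{In}=\{j:|\zeta_j(y)|\le0.999\Lambda_y,\ \zeta_j(v)>2B^2,\ s\alpha_j\ge0.001\},$$
$$\mathrm{Out}_\theta=\{j:|\zeta_j(y)|\le\theta\Lambda_y,\ \zeta_j(v)\ge-2B^2,\ s\alpha_j\ge-0.001\}.$$

Given $x$, call $j$ *$t$-reachable* if $u_j(x)+t|\alpha_j|\ge B-2$. Call it *$(t,s)$-ready* if $s\alpha_j\ge1$ and $u_j(x)+ts\alpha_j\ge B+2$. Call it *dangerous* in either of two cases:

- it is $0.47$-reachable and touched by a far cell;
- it is $2.4$-reachable and touched by a far query and one of that query's far probes or voters.

**Lemma A.2.** *With probability at least $1-1/Q$, the following hold for every layer, both signs $s$ and every $x$.*

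**(E1)** *All entries of $\sqrt nW$, $\sqrt na$ and $\sqrt dU/S$ are at most $3B$ in absolute value, and $\|U_j\|^2\le1.1S^2$.*

**(E2)** *At most $H^{0.41}$ neurons have $u_j(x)\ge B-2$. Each cell $y$ touches at most $H^{0.4}/2$ neurons. At least $H^{0.4}/(3B^4)$ neurons have $|\zeta_j(y)|\le1$ and $s\alpha_j\ge0.001$.*

**(E3)** *Non-adjacent cells touch no common neuron. Adjacent cells of nominal correlation $\gamma$ share at most $H^{0.901-1/(1+\gamma)}$ neurons.*

**(E4)** *For an arc of signal $w$, $|\mathrm{In}|\ge0.995w$, $|\mathrm{Out}_{1.001}|\le1.005w$ and $|\mathrm{Out}_{1/2}|\le0.51w$.*

**(E5)** *For a far cell $y$, at least $H^{0.1}$ neurons with $|\zeta_j(y)|\le0.1$ are $(0.85,s)$-ready, and at most $H^{0.33}$ neurons touched by $y$ are $2.4$-reachable. For a far query $p$ and one of its far probes or voters $r$, at least $H^{0.004}$ neurons with $|\zeta_j(p)|,|\zeta_j(r)|\le0.1$ are $(2.65,s)$-ready.*

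**(E6)** *Fewer than $2d$ neurons in the whole network are dangerous for $x$.*

**(E7)** *The labels of the planted draws at $y$ sum to $N(1-2\xi)T^{-10}\hat g_yf(y)$, where $\hat g_y=(1+o(1))g_y$. Each neuron is touched by at most $2NH^{-0.45}$ uniform draws.*

*Proof.* (E1) follows from Gaussian and chi-square tail bounds.

The counts in (E2)–(E6) are binomial. One point touches a neuron with probability $O(H^{-1/2}/B)$, and has $u_j\ge B-2$ with probability $H^{-1/2+o(1)}$. It has $|\zeta_j|\le1$ with probability $(2+o(1))\phi(B)/S$.

Two points of correlation $\gamma$ both touch a neuron with probability at most $H^{-1/(1+\gamma)+o(1)}$, by the tail bound for the sum of their Gaussians. Since $0.9-1/1.1<-0.009$, the first part of (E3) fails with probability at most $Lm^2H^{-0.009}$.

For (E4), integrate $\phi(v)\bar\Phi\big((t-\gamma v)/\sqrt{1-\gamma^2}\big)$ over the allowed range of $v$. Here $v$ and $t$ are within $2/B^2$ of $B$, and $\gamma$ is within $o(B^{-2})$ of nominal. So the integrand is $(1+o(1))\psi$ at the nominal correlation. The three expected counts are at least $0.998w$, at most $1.002w$ and at most $0.501w$.

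For (E5) and (E6), put $\kappa(t)=1/(2+2t^2)$. Let $\beta_0=1/2$ for one far cell, and $\beta_0=5/6$ for a far pair of nominal correlation $1/5$. Being touched and $t$-reachable has probability at most $H^{-\beta_0-\kappa(t)+o(1)}$, because the two relevant Gaussians have correlation $o(1)$.

The readiness events have probability at least $H^{-\beta_0-\kappa(t)+o(1)}$. Indeed, the conditions on $\zeta_j$ have probability $H^{-\beta_0+o(1)}$. Given those values, $u_j(x)$ has mean $o(B)$ and variance $1-o(1)$. It then suffices that $u_j(x)\ge B/(1+t^2)+2$ and $s\alpha_j\ge tB/(1+t^2)$.

The exponents $0.9-\beta_0-\kappa(t)$ of the expected counts are as follows.

| Cells | $t$ | Exponent |
|---|---|---|
| one | $0.47$ | $<-0.009$ |
| one | $0.85$ | $>0.109$ |
| one | $2.4$ | $<0.327$ |
| pair | $2.4$ | $<-0.007$ |
| pair | $2.65$ | $>0.0043$ |

Chernoff bounds give all the asserted large counts with failure probability $e^{-\Omega(T)}$ each. This survives the union bound over cells, layers and inputs. The expected number of dangerous neurons is at most $1$, so (E6) fails with probability at most $2^d/(2d)!$.

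Given (E1), a uniform input touches $j$ with probability at most $e^{-(B-1)^2/2.2}\le H^{-0.45}$. Hoeffding's inequality with deviation $H^{-0.45}$ then gives both parts of (E7). ∎

Assume these events from now on. By (E3), each neuron is touched by at most two cells, and two such cells are adjacent.

### A.4 The network after one step

Fix $x$, and let $z^+,h^+$ be the preactivations and activations of the updated network on $x$. Define $K_\ell(y)=h_\ell(y)\cdot h^+_\ell\ge0$, with $K_0=0$. The *drive* of a cell at layer $\ell$ is
$$\tau_\ell(y)=\hat g_yf(y)\big(1+y\cdot x+K_{\ell-1}(y)\big).$$
A neuron is *on* if $z_j^+\ge S$, and *off* if $z_j^+\le-S$.

**Lemma A.3.** *For a neuron $j$ of layer $\ell$,*
$$\frac{z_j^+}{S}=u_j(x)-B+\sum_{\text{cells }y:\ |\zeta_j(y)|\le2B^2}4\sigma'(z_j(y))\,\tau_\ell(y)\,\alpha_j(y)+o(1),\tag{1}$$
*where $z_j(y)=\zeta_j(y)+o(1)$ and $\alpha_j(y)=\alpha_j+o(1)$. Moreover,*
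$$\frac{F^+(x)}{4S\sqrt n}=\sum_{\text{cells }y}\hat g_yf(y)\sum_{\ell=1}^LK_\ell(y)+o(1).\tag{2}$$

*Proof.* Consider the initial network on any input $y$. By (E1), (E2) and induction on the layers,
$$\|h_\ell(y)\|_1\le2H^{0.41},\qquad|z_j(y)-\zeta_j(y)|\le6BH^{0.41-0.45}\le H^{-0.03}.$$
Likewise $|F(y)|\le LH^{-0.03}<1$. So the hinge gradient of every example is minus its label times $\nabla F$.

Write $\partial F(y)/\partial z_j=\sigma'(z_j(y))\alpha_j(y)/\sqrt n$. Backpropagation gives
$$\alpha_j(y)=\alpha_j+\sum_iW_{ij}\,\sigma'(z_i(y))\,\alpha_i(y),$$
with $i$ ranging over the next layer. Since $\sigma'\le\sigma$, backward induction gives $|\alpha_j(y)-\alpha_j|\le H^{-0.03}$ and $|\alpha_j(y)|\le4B$.

The updates of $U_j$, $b_j$ and $W_j$ combine into the exact identity
$$z_j^+=\zeta_j(x)+W_j\cdot h^+_{\ell-1}+\frac{\eta}{N\sqrt n}\sum_{y\in\text{batch}}\mathrm{label}(y)\,\sigma'(z_j(y))\,\alpha_j(y)\big(1+y\cdot x+K_{\ell-1}(y)\big).$$

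Assume inductively that $\|h^+_{\ell-1}\|_1\le H^{0.42}$. The second term is then $o(1)$. By (E7), the sum of $h_j(y)/N$ over the uniform draws is at most $3H^{-0.45}$. These draws therefore contribute $O(T^{11}BH^{0.41-0.45})=o(1)$ to $z_j^+/S$. Cells with $|\zeta_j(y)|>2B^2$ have $\sigma'\le2H^{-2}$ and also contribute $o(1)$. This proves (1).

By (1), a neuron with $u_j(x)<B-2$ that no cell touches is off. Hence $\|h_\ell^+\|_1\le(m+1)H^{0.41}+1\le H^{0.42}$, which closes the induction.

The updated output weights are $a_\ell+(\eta/N)\sum\mathrm{label}(y)h_\ell(y)$. The initial weights and the uniform draws contribute $O(T^{11}LH^{0.42-0.45})=o(1)$ to the left side of (2). The planted draws give the stated sum. ∎

We call a summand in (1) the *push* of $y$ on $j$. For every cell, $K_\ell(y)$ is at most $o(1)$ plus the number of neurons that it touches and that are not off. In particular, $K_\ell(y)\le H^{0.4}$ and $|\tau_\ell(y)|\le2e^{\Lambda_y}$.

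A cell is *saturated* at layer $\ell$ if $|\tau_\ell(y)|\ge T^2$.

**Lemma A.4.** *Take $s=\operatorname{sign}\tau_\ell(y)$, choosing either sign if the drive is zero.*

1. *If $y$ is saturated at layer $\ell$, then $K_\ell(y)\ge H^{0.4}B^{-5}$ and $|\tau_{\ell+1}(y)|\ge e^{\Lambda_y}B^{-6}$. In particular, $y$ stays saturated.*
2. *If $y$ is saturated at layer $\ell-1$, then for each arc $y\to v$, all of $\mathrm{In}$ is on at layer $\ell$. These neurons contribute at least $0.99w$ to $K_\ell(v)$.*
3. *For an arc $y\to v$, the push of $y$ is at most $o(1)$ on the neurons touched by $v$ outside $\mathrm{Out}_{1.001}$. For a driver at layer $1$, the same holds outside $\mathrm{Out}_{1/2}$.*

*Proof.* We use $e^{-|z|}\le4\sigma'(z)\le4e^{-|z|}$. Suppose that only $y$ pushes $j$, that $s\alpha_j\ge0.001$, and that $|\tau_\ell(y)|\ge Te^{|\zeta_j(y)|}$. The push is then at least $T/2000$, while $u_j(x)\ge-3B\sqrt d$ by (E1). So $j$ is on.

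For (1), apply this to the neurons with $|\zeta_j(y)|\le1$ from (E2), omitting the at most $mH^{0.35}$ that are shared. Each has $h_j(y)\ge1/4$. Saturation persists because $e^{\Lambda_y}\ge H^{0.05}$.

For (2), part (1) gives $|\tau_\ell(y)|\ge Te^{0.999\Lambda_y}$, and $v$ does not push the neurons of $\mathrm{In}$.

For (3), either $s\alpha_j<-0.001$ and the push is nonpositive, or the push is $O(Be^{-0.001\Lambda_y})=o(1)$. The last claim follows in the same way from $|\tau_1(y)|\le T^4$. ∎

### A.5 The cells evaluate the circuit

Fix $x\in G(f)$. Call a copy *regular* if it is sound and its cells touch no dangerous neuron. By Lemma A.1 and (E6), all but a $Q^{-9}$ fraction of the copies are regular. This subsection concerns one regular copy.

Evaluate the circuit with all invalid probes set to $1$. Call the following cells *false*:

- sensors, probes and gates of value $0$;
- relays with two false endpoints;
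- voters whose control is false or whose label differs from that of their query.

**Lemma A.5.** *At every layer:*

- *(a) each query satisfies $g_yK_\ell(y)\le2.32$;*
- *(b) false gates, false direct probes, and false voters with a non-false control satisfy $g_yK_\ell(y)\le0.455$;*
- *(c) all other false cells satisfy $K_\ell(y)\le0.01$.*

*Proof.* The claim holds for $\ell=0$. Assume it for $\ell-1$. At layer $\ell$ we then have these bounds:

- every query satisfies $-o(1)\le f(p)\tau_\ell(p)\le2.33$;
- every false cell has $|\tau_\ell|\le0.46$;
- false relays, and voters with a false control, have drive $o(1)$;
- a false probe or voter $r$ adjacent to a query $p$ satisfies $f(p)\tau_\ell(r)\le o(1)$.

Let $j$ be touched by a false cell $y$. Recall that $0\le4\sigma'\le1$. There are three cases.

*No other cell touches $j$, or the other cell is false.* Of two adjacent false cells, one has drive $o(1)$. So the total push is at most $0.47|\alpha_j|+o(1)$. Since $j$ is not dangerous, it is off.

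*The other cell is a query.* The two drives have opposite signs, up to $o(1)$. The total push is at most $2.4|\alpha_j|+o(1)$, and again $j$ is off.

*The other cell is neither false nor a query.* This cannot happen for a cell in (c). In particular, a false sensor or probe feeds only a false gate, so its relay is false. Two possibilities remain:

- The arc enters $y$. By Lemma A.4(3), $j$ is off unless it lies in $\mathrm{Out}_{1.001}$.
- The arc goes from the gate $y$ to a relay. By (E3), all such arcs account for at most $mH^{0.026}=o(w)$ neurons, where $w$ is the signal entering $y$.

A cell in (b) has at most one entering arc from a non-false cell, and a false OR gate has none. Thus $g_yK_\ell(y)\le0.45\cdot1.005+o(1)$. This proves (b) and (c).

Finally, let $p$ be a query. It shares at most $mH^{0.07}$ neurons with probes and voters. Any other neuron it touches is off unless it is $2.4$-reachable or lies in $\mathrm{Out}_{1.001}$ for the driver's arc. Therefore
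$$K_\ell(p)\le1.005w+H^{0.33}+mH^{0.07}+o(1)=(1.005+o(1))w,\tag{3}$$
which proves (a). ∎

Now evaluate the circuit with all invalid probes set to $0$. Call the sensors, probes and gates of value $1$ *true*. By soundness, the controls have the same values in both evaluations. Call a voter true if it is not false. Every true voter has label $f(x)$.

**Lemma A.6.** *Every true cell is saturated from layer $L/2$ onward.*

*Proof.* Drivers are saturated at layer $1$, since $|1+y\cdot x|\ge1$. By Lemma A.4(2), from layer $3$ onward each query has $f(p)\tau_\ell(p)\ge2.27$, and each direct probe has $f(r)\tau_\ell(r)\ge0.44$. We use two further facts.

*Ignition.* A sensor or gate with $|\tau_\ell|\ge0.88$ is saturated at layer $\ell+1$. To see this, take the $(0.85,s)$-ready neurons of (E5), with $s$ the sign of the drive. At most $mH^{0.07}$ are shared. On the rest $4\sigma'\ge0.99$, so (1) turns them on. This gives $K_\ell\ge0.4H^{0.1}$, and the gain is at least $H^{-0.07}$.

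*Agreement.* Let $\ell\ge3$, and let $r$ be a probe or voter of a query $p$ with $f(p)\tau_\ell(r)\ge0.44$. Then $r$ is saturated at layer $\ell+1$. Indeed, $0.99(2.27+0.44)>2.65$, so the $(2.65,f(p))$-ready neurons of (E5) are on. This gives $K_\ell(r)\ge0.4H^{0.004}$, and the gain is at least $T^{-2}$.

True sensors have $|\tau_1|>1$ and saturate by ignition. True direct probes saturate by agreement.

For a true inverted probe $r$, we must check that early activity does not cancel the term $1+r\cdot x=-\nu$. At layer $1$, queries, relays and gates have drive $o(1)$. So all neurons touched by $r$ or by its relay are off.

Repeating (3) with $\mathrm{Out}_{1/2}$ gives $|\tau_2(p)|\le1.2$ for every query. At layer $2$, the total push on a neuron touched by $r$ is therefore at most $1.7|\alpha_j|+o(1)$ if a query also touches it, and at most $0.47|\alpha_j|+o(1)$ otherwise. These neurons are again off. Hence $\tau_3(r)=(0.45+o(1))e(r)$, and agreement applies with a query whose label is $e(r)$.

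Suppose the source of a wire is saturated at layer $t$. By Lemma A.4(2), its relay is saturated at layer $t+2$. From layer $t+3$ onward, the relay contributes at least $0.99w$ to the gate. Different relays contribute through disjoint sets of neurons. One saturated input for an OR gate, or two for an AND gate, thus give $|\tau_{t+4}|\ge0.88$. The gate is saturated at layer $t+5$.

All true gates are therefore saturated by layer $5T+4$. Two layers later, each true voter has $f(r)\tau(r)\ge0.44$, and agreement saturates it. ∎

### A.6 The output

Multiply (2) by $f(x)$, and measure the contribution of each copy in units of $Z=g_*JLH^{0.4}$. Note that $g_*J\ge T^6$.

- Cells other than voters and ballast contribute at least $-1/T$.
- The voters of any copy contribute at least $-2Q^2$.
- The voters of a regular copy contribute at least $\lambda/(3B^5)-1/T$. True voters are covered by Lemmas A.4 and A.6, and false voters by Lemma A.5.
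- The ballast is saturated from layer $1$. It always contributes at least $-2Q^{-4}$, and it contributes at least $Q^{-4}/(2B^5)$ if its label is $f(x)$.

Irregular copies cost $O(Q^{-7})$ on average. In the first case of Lemma A.1(3), the average contribution is at least
$$\frac1{60Q^2B^5}-2Q^{-4}-O(Q^{-7}).$$
In the second case it is at least
$$Q^{-4}\Big(\frac1{3B^5}-\frac4Q\Big)-O(Q^{-7}).$$
Both exceed $Q^{-6}$. Hence $f(x)F^+(x)\ge4S\sqrt n\,(TZQ^{-6}-o(1))>1$.

The events of Lemma A.2 hold for all inputs at once, so this holds for every $x\in G(f)$. ∎

## B Proofs of Corollaries 4.2 and 4.3

Write $\chi_A(x)=\prod_{i\in A}x_i$ and $\hat\varphi(A)=\mathbb E_{\mathcal U}[\varphi\chi_A]$. We need the Goldreich–Levin algorithm [14] in a form whose queries are pairwise independent.

**Lemma B.1.** *There is a $\mathrm{poly}(d,1/\theta,1/\delta)$-time algorithm that evaluates $\varphi:\{\pm1\}^d\to[-2,2]$ at non-adaptive, pairwise independent uniform points. With probability at least $1-\delta$, it returns a list containing every $A$ with $|\hat\varphi(A)|\ge\theta$, and estimates each listed coefficient within $\theta/4$.*

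*Proof.* Let $M=d+\lceil\log_2(4/\delta)\rceil$, and let $t$ be the least integer with $2^t\ge64M/(\theta^4\delta)$. Draw uniform $v_1,\dots,v_t$ and $y_1,\dots,y_M$. For $R\subseteq[t]$, let $v_R$ be the coordinatewise product of the $v_i$ with $i\in R$. Query all points $y_jv_R$. They are uniform and pairwise independent.

At most $4/\theta^2$ sets have $|\hat\varphi(A)|\ge\theta$. By Chebyshev's inequality, except with probability $\delta/4$, for all such $A$ and all $j$, the sum
$$\sum_R\varphi(y_jv_R)\chi_A(v_R)$$
has the sign of $\hat\varphi(A)\chi_A(y_j)$.

Enumerate the values $\chi_A(v_i)$ and the sign of $\hat\varphi(A)$. Each guess gives a linear system over $\mathbb F_2$ for $A$. Except with probability $\delta/4$, the $y_j$ span the space, so the correct guess recovers $A$. Estimate the listed coefficients on fresh uniform points. ∎

*Proof of Corollary 4.2.* Assume $k\ge1$. A $k$-junta is a decision tree of depth $k$. For every $f\in\mathcal F$, the Fourier coefficients of $\pm f$ are multiples of $2^{-k}$, and each value taken by $f$ has uniform mass at least $2^{-k}$.

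Apply Lemma B.1 with $\theta=2^{-k}$ and failure probability $1/3$, and round the estimates. This recovers the target exactly, so $G(f)$ is the whole cube. Since $\log|\mathcal F|\le\mathrm{poly}(d,2^k)$, Theorem 4.1 applies. ∎

*Proof of Corollary 4.3.* It suffices to give a pairwise independent learner with expected uniform error at most $\epsilon/12$ on both $f$ and $-f$. Markov's inequality then gives $\mathcal U(G(f))\ge1-\epsilon/2-1/Q$, and we take $Q\ge2/\epsilon$.

For (2), use independent uniform examples. Run the given learner on the labels and on their negations, and negate the second hypothesis. Choose the better of the two on fresh examples.

For (1), we use Jackson's lemma [15]: if $f$ is a DNF with $t$ terms, then under every distribution some parity has correlation at least $1/(2t+1)$ with $f$ in absolute value. The same is then true of $-f$.

Set $\theta=\epsilon/(24(2t+1))$ and run the clipped iteration of [17], starting from $h=0$. In each round, apply Lemma B.1 to $f-h$ with fresh queries. If some estimate has magnitude at least $3\theta/4$, add $\pm(\theta/2)\chi_A$ to $h$ with the sign of that estimate, and clip to $[-1,1]$. Otherwise stop and output $\operatorname{sign}h$.

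Each update lowers $\mathbb E(f-h)^2$ by at least $\theta^2/4$, so there are at most $4/\theta^2$ updates. At the end, every coefficient of $f-h=f\,|f-h|$ is below $\theta$ in magnitude. Jackson's lemma, applied to the distribution proportional to $|f-h|$, gives $\mathbb E|f-h|\le\epsilon/24$. This bounds the error of $\operatorname{sign}h$.

Cap the number of rounds at $\lceil4/\theta^2\rceil+1$, and make the total failure probability at most $\epsilon/24$. The queries of all rounds can be drawn in advance, and they are pairwise independent. ∎
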